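# The Hardness of Linear Controllers in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best linear state feedback gain in hindsight is the standard benchmark in online control. In the Linear Quadratic Regulator (LQR), its cost lies between two quantities that are easy to compute: the cost of the optimal offline policy and the cost of Kalman's gain. We show that it is NP-hard to decide which end of this interval it is near. Even when a stabilizing gain removes all but an $\epsilon$ fraction of the regret of Kalman's gain, it is NP-hard to find any gain that removes more than an $\epsilon$ fraction. The reduction chooses only the disturbances. It applies to every rational, controllable, single-input plant with positive definite costs whose Kalman closed loop has enough total damping, including all such plants of large dimension with a fixed stability margin. For a delay line with control weight $r$, we determine the optimal polynomial-time approximation ratio. It is $1+1/r$, Kalman's gain attains it, and the same is true for stationary colored noise of known distribution. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient online controller achieves polynomially sublinear regret by slowly adjusting a feedback gain.

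## 1 Introduction

We study a linear system
$$x_{t+1}=Ax_t+Bu_t+w_t$$
with known, time-invariant dynamics and quadratic costs. Once the disturbances $w_0,\dots,w_{T-1}$ have been recorded, we may ask how well a given class of controllers could have done on them. Goel and Hassibi (2020) compare three policies in this way.

1. The **optimal online** policy for i.i.d. noise is Kalman's gain, $u_t=-K_0x_t$. It is computed from the Riccati equation, without looking at $w$.
2. The **optimal offline linear** policy is $u_t=-Kx_t$, where the constant gain $K$ is chosen to minimize the cost on $w$.
3. The **optimal offline** policy is the best unconstrained sequence of actions for $w$. It is computed by a backward recursion.

Goel and Hassibi argue that under i.i.d. noise the second policy asymptotically gains nothing over the first (their argument treats stabilizing gains). For other disturbances it can gain a great deal, which is why it is the usual benchmark in online control. They also observe that its cost is a non-convex polynomial in $K$ of degree growing with $T$, and suggest that computing it may be intractable.

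This suspicion has shaped algorithm design. Efficient controllers for adversarial disturbances compete with the best gain without ever finding it, by optimizing over a larger, convex class of policies. We show that some such detour is necessary. In the worst case, an efficient search over gains cannot improve on ignoring the data.

### 1.1 Contributions of this paper

We prove three results. Write $\mathrm{Reg}(K)$ for the cost of the gain $K$ minus the optimal offline cost, so that $0\le\inf_K\mathrm{Reg}(K)\le\mathrm{Reg}(K_0)$.

First, in Section 5 we show that it is NP-hard to distinguish
$$\inf_K\mathrm{Reg}(K)\le\epsilon\,\mathrm{Reg}(K_0)\qquad\text{from}\qquad\inf_K\mathrm{Reg}(K)\ge(1-\epsilon)\,\mathrm{Reg}(K_0),$$
even when $\epsilon$ is an inverse power of the dimension (Theorem 1). Thus neither trivial bound can be improved efficiently. The plant is given in advance and carries no information about the hard instance.

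Second, in Section 5.3 we find the exact approximation threshold for the cost on a delay line (Theorem 2). The threshold is unchanged when the disturbance is a stationary moving average of known distribution.

Third, in Section 6 we show that no efficient online controller keeps both its policy regret and the total movement of its gain below $T^{1-\beta}$, up to polynomial factors in the other parameters, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

In our reductions the good gain is stabilizing, while the lower bound covers all real gains, including unstable and arbitrarily large ones tuned to the data. The first two results therefore apply to the unrestricted benchmark as Goel and Hassibi define it, and also to its restriction to stabilizing gains. Hardness with one input implies hardness of the general problem, but we do not prove a statement about *every* multi-input plant. The exponents in our polynomial bounds are large, and we have not optimized them.

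## 2 Related work

### 2.1 Optimal control

Kalman (1960) solved the LQR problem, and his gain is optimal under white noise. Although the cost is non-convex in the gain, Fazel et al. (2018) showed that gradient descent finds the optimum of the standard infinite-horizon objective. Theorem 2 rules out an analogous polynomial-time guarantee for colored noise. Sabag et al. (2021) efficiently synthesize *dynamic* controllers that minimize worst-case regret against the optimal offline policy.

### 2.2 Online learning and control

Agarwal et al. (2019) obtain $\tilde O(\sqrt T)$ regret in polynomial time against the strongly stable gains of Cohen et al. (2018). Foster and Simchowitz (2020) obtain $O(\log^3T)$ for known quadratic costs. Recent work improves the running time (Brahmbhatt et al., 2025) and treats general policy classes (Xu, 2026). None of these guarantees produces a good constant gain. Gradient methods that slowly adjust the policy parameters have local regret guarantees in non-convex settings (Lin et al., 2023). Theorem 3 explains why a global guarantee should not be expected. It is a separation between proper and improper learning in the spirit of Pitt and Valiant (1988).

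### 2.3 Computational complexity

The closest result is due to Minasyan et al. (2021), who prove that offline optimization over state feedback gains is NP-hard for *time-varying* systems. Their reduction is free to choose the dynamics at each step. We treat a prescribed time-invariant plant with fixed quadratic costs, and obtain the largest possible gap.

Nemirovskii (1993), Blondel and Tsitsiklis (1997) and Fu (2004) prove hardness for robust stability, for static feedback with bounds on the gain, and for pole placement by output feedback, respectively. Our gains are unconstrained. We use large disturbances to make most state directions unusable, which leaves a problem of output feedback type. The conclusion that a trivial algorithm is optimal parallels the approximation resistance results of Håstad (2001).

The only hardness result we use is the following.

**Fact** (Schaefer, 1978; Garey and Johnson, 1979, problem LO4). *Given a list of clauses, each a set of three Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in every clause.*

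We call such a list a *formula*, and call it *satisfiable* if such an assignment exists. Its *size* is the number of variables plus the number of clauses.

## 3 Model and preliminaries

### 3.1 Control setting

We take $x_t\in\mathbb R^n$, $u_t\in\mathbb R$, $x_0=0$, $Q\succeq0$ and $R>0$. Let $P$ be the stabilizing solution of the Riccati equation
$$P=Q+A^\top PA-H^{-1}A^\top PBB^\top PA,\qquad H=R+B^\top PB.$$
Kalman's gain is $K_0=H^{-1}B^\top PA$, and $F=A-BK_0$ is stable. The cost is
$$\sum_{t=0}^{T-1}\left(x_t^\top Qx_t+Ru_t^2\right)+x_T^\top Px_T.$$
We write $\mathrm{OPT}$ for its minimum over all action sequences and $\mathrm{cost}(K)$ for its value under $u_t=-Kx_t$. Then $\mathrm{Reg}(K)=\mathrm{cost}(K)-\mathrm{OPT}$.

A plant is *rational* if $A,B,Q,R,P$ have rational entries. Such plants are dense, since one may choose $A,B,R,P$ rational and solve for $Q$. The *total damping* of a plant is
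$$\nu=\sum_{i=1}^n(1-|a_i|),$$
where $a_1,\dots,a_n$ are the eigenvalues of $F$. If the spectral radius of $F$ is at most $1-\gamma$, then $\nu\ge\gamma n$.

Let $z_t=u_t+K_0x_t$, and split the state as $x_t=v_t+\xi_t$, where
$$v_{t+1}=Fv_t+w_t,\qquad\xi_{t+1}=F\xi_t+Bz_t,\qquad v_0=\xi_0=0.$$
Under a gain $K$, with $k^\top=K_0-K$, we have
$$z_t=k^\top(\xi_t+v_t).\tag{1}$$

The next identity follows from the description of the optimal offline policy in Goel and Hassibi (2020) and Foster and Simchowitz (2020). We include a short proof. Set $w_t=0$ for $t\ge T$.

**Lemma 1.** *Every action sequence has cost $\mathrm{OPT}+H\sum_{t=0}^{T-1}(z_t-q_t)^2$, where*
$$q_t=-H^{-1}B^\top\sum_{i\ge0}(F^\top)^iPw_{t+i}.$$

*Proof.* The Riccati equation gives
$$x_t^\top Qx_t+Ru_t^2=Hz_t^2+x_t^\top Px_t-(x_{t+1}-w_t)^\top P(x_{t+1}-w_t).$$
Summing, the cost is $\sum_t\left(Hz_t^2+2w_t^\top Px_{t+1}-w_t^\top Pw_t\right)$. Since $\sum_tw_t^\top P\xi_{t+1}=-H\sum_tz_tq_t$, the cost equals $H\sum_t(z_t-q_t)^2$ plus a term independent of $z$. Every sequence $z$ arises from some action sequence, so that term is $\mathrm{OPT}$. ∎

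We will design $v$ instead of $w$. Any sequence $v$ supported on $\{1,\dots,T-1\}$ is produced by $w_t=v_{t+1}-Fv_t$. Substituting, and using $P-F^\top PF=Q+K_0^\top RK_0$, we get
$$q_t=\sum_{i\ge0}\gamma_i^\top v_{t+i},\qquad\gamma_0=\frac{F^\top PB}{H},\qquad\gamma_i=-\frac{(Q+K_0^\top RK_0)F^{i-1}B}{H}\quad(i\ge1).\tag{2}$$
We call $q$ the *target* of $v$.

### 3.2 Notation and terminology

For vectors and sequences, $\|\cdot\|$ is the Euclidean norm. Sequences $z$ are zero at negative times, and $\mathbf 1_s$ is the unit pulse at time $s$. For a function analytic on the closed unit disc, $\|\cdot\|_\infty$ is its maximum modulus there. Its norm $\|\cdot\|_2$ is the Euclidean norm of its Taylor coefficients, which equals its root mean square on the circle. The transfer function from $z$ to $c^\top\xi$ is
$$G_c(\lambda)=\lambda\,c^\top(I-\lambda F)^{-1}B,$$
and we write $\chi(\lambda)=\det(I-\lambda F)$.

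## 4 Stability and satisfiability

In this section we turn a formula into an affine family of polynomials. The basic device forces a root inside the unit disc unless one of two numbers is small. For $0<\delta\le1$, let $L$ be the least integer with $(17/16)^L\ge128/\delta^2$. Note that $2^L$ is polynomial in $1/\delta$. Define
$$h_{a,b}(\zeta)=1+a\left((1+\zeta)^L-1\right)+b\left((1-\zeta)^L-1\right).$$
On $|\zeta|\le1/2$, both $h_{1,0}$ and $h_{0,1}$ have modulus at least $2^{-L}$. We will also use
$$\left|(1\pm\zeta)^L-1\right|\le2^L|\zeta|\qquad(|\zeta|\le1).\tag{3}$$

**Lemma 2.** *If $|a|,|b|\in[\delta/4,1/\delta]$, then $h_{a,b}$ has a root with $\delta2^{-L-1}\le|\zeta|<1/4$.*

*Proof.* Write $h=h_{a,b}$ and $X=(17/16)^L$. Since $h(0)=1$, we can factor $h(\zeta)=\prod_j(1-\zeta/\zeta_j)$ with at most $L$ factors. If every $|\zeta_j|\ge1/4$, then
$$\left|h(\tfrac1{16})\,h(-\tfrac1{16})\right|=\prod_j\left|1-(16\zeta_j)^{-2}\right|\le X.$$
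On the other hand, $|h(\pm\frac1{16})|\ge\delta X/4-4/\delta\ge\delta X/8$. The product is therefore at least $\delta^2X^2/64\ge2X$, a contradiction. Finally, (3) shows that any root satisfies $1=|h(\zeta)-1|\le2^{L+1}|\zeta|/\delta$. ∎

To impose many such conditions at once, we place each near its own point of the unit circle, using the classical peak functions of the disc. Number the variables of the formula $2,\dots,l-1$. Index $1$ will represent the constant "true". Index $l$ is a spare, needed in Section 5.3.

**Lemma 3.** *Given a formula and a rational $\delta\in(0,1]$, one can compute an integer $N\ge1000(l+1/\delta)$ and rational polynomials $\phi_i(\lambda)=\sum_{j=1}^{N^2}\phi_{ij}\lambda^j$, with $\|\phi_i\|_\infty\le N$ and $\phi_l=0$. The integer $N$ is polynomial in the size of the formula and $1/\delta$, and the running time is polynomial in $N$ and the input length. The polynomials $d_\theta=1+\sum_{i=1}^l\theta_i\phi_i$ satisfy the following.*

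*(a) If the formula is satisfiable, there is $\theta\in\{0,1\}^l$ with $\theta_1=1$ and $\theta_l=0$ such that $|d_\theta|\ge1/N$ on the closed disc and $\|1/d_\theta-1\|_2\le\delta$.*

*(b) If it is unsatisfiable, then for every $\theta\in\mathbb R^l$ with $|\theta_1|\ge\delta$ and $\|\theta\|_1\le1/\delta$, there is $\lambda$ with $|\lambda|\le1-\frac1{4N}$ and $|d_\theta(\lambda)|\le N^{-2}$.*

*Proof.* Form the following pairs of linear functions of $\theta$:

- $(\theta_i,\ \theta_1-\theta_i)$ for each variable $i$;
- $(\theta_i+\theta_j+\theta_k-\theta_1,\ \theta_1)$ for each clause $\{i,j,k\}$.

Let $E$ be the number of pairs, and put $N=\lceil(4^{L+2}E/\delta)^4\rceil$. Since $L\ge80$, this exceeds every absolute constant needed below.

The roots of $\omega^{2E}=-1$ form $E$ conjugate pairs. Assign one pair of linear functions to each conjugate pair, and denote by $(a_\omega,b_\omega)$ the pair assigned to $\omega$. Define
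$$\psi_\omega(\lambda)=\frac12\left(\frac{1+\bar\omega\lambda}{2}\right)^N,\qquad\tilde d_\theta(\lambda)=1+\sum_\omega\left(h_{a_\omega(\theta),\,b_\omega(\theta)}(\psi_\omega(\lambda))-1\right).$$
Then $\tilde d_\theta=1+\sum_i\theta_i\tilde\phi_i$ for real polynomials $\tilde\phi_i$ of degree at most $LN\le N^2$, with $\tilde\phi_l=0$. By (3), $\|\tilde\phi_i\|_\infty\le N/2$ and $|\tilde\phi_i(0)|\le N^{-10}$. Delete the constant terms and round the other coefficients to within $N^{-7}$. This gives rational $\phi_i$ with $\|\phi_i-\tilde\phi_i\|_\infty\le N^{-4}$.

The points $\omega$ are at least $2/E$ apart. For $|\lambda|\le1$, the parallelogram law gives
$$\left|\frac{1+\bar\omega\lambda}2\right|^2\le1-\frac{|\lambda-\omega|^2}4.$$
Hence $|\psi_\omega(\lambda)|\le e^{-N/(8E^2)}\le N^{-10}$ for every $\omega$ except possibly the one nearest to $\lambda$. For that nearest $\omega$, and whenever $\|\theta\|_1\le N$, (3) gives
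$$\left|d_\theta(\lambda)-h_{a_\omega(\theta),\,b_\omega(\theta)}(\psi_\omega(\lambda))\right|\le2N^{-3}.\tag{4}$$

*Part (a).* Take $\theta$ from a satisfying assignment. Every pair equals $(1,0)$ or $(0,1)$, so (4) gives $|d_\theta|\ge2^{-L-1}\ge1/N$. Moreover,
$$\|\psi_\omega\|_2^2=\tfrac14\tbinom{2N}{N}4^{-N}\le\tfrac14N^{-1/2}.$$
By (3), $\|d_\theta-1\|_2\le2^{L+1}EN^{-1/4}$. Therefore $\|1/d_\theta-1\|_2\le4^{L+1}EN^{-1/4}\le\delta$.

*Part (b).* Suppose each pair had a member of modulus less than $|\theta_1|/4$. Then for each variable $i$, the ratio $\theta_i/\theta_1$ would be at distance less than $1/4$ from $\{0,1\}$. After rounding, each clause sum would be an integer at distance less than $1$ from $1$, so the formula would be satisfiable.

Some pair $(a_\omega,b_\omega)$ therefore has both moduli in $[\delta/4,1/\delta]$. Lemma 2 supplies a root $\zeta$ with $1/N\le|\zeta|<1/4$. Let $\varrho e^{i\alpha}$ be an $N$th root of $2\zeta$ with $|\alpha|\le\pi/N$. Then $1/2\le\varrho\le2^{-1/N}\le1-\frac1{2N}$. The point $\lambda=\omega(2\varrho e^{i\alpha}-1)$ satisfies $\psi_\omega(\lambda)=\zeta$ and
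$$|\lambda|^2=(2\varrho-1)^2+4\varrho(1-\cos\alpha)\le1-\frac1N+\frac{2\pi^2}{N^2}\le1-\frac1{2N}.$$
Since $|\zeta|>N^{-10}$, this $\omega$ is the one nearest to $\lambda$. Now (4) gives $|d_\theta(\lambda)|\le2N^{-3}$. ∎

## 5 The optimal offline linear policy

We now state our main result.

**Theorem 1.** *There are an absolute constant $c$ and a polynomial-time algorithm with the following property. The input is a formula of size $s$, a rational $\epsilon\in(0,1/2]$, and any rational, controllable, single-input plant with $Q\succ0$ and total damping $\nu\ge(s/\epsilon)^c$. The output is a horizon $T$ and rational disturbances with $\|w_t\|\le1$ and $\mathrm{Reg}(K_0)>0$, such that:*

1. *if the formula is satisfiable, some stabilizing gain has $\mathrm{Reg}(K)\le\epsilon\,\mathrm{Reg}(K_0)$;*
2. *if it is unsatisfiable, every real gain has $\mathrm{Reg}(K)\ge(1-\epsilon)\,\mathrm{Reg}(K_0)$.*

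Consider any sequence of such plants, one in each dimension $n$, that is computable in time polynomial in $n$ and has $\nu\ge n^\beta$ for some $\beta>0$. Taking $\epsilon=1/s$ and $n=\lceil s^{2c/\beta}\rceil$ shows that distinguishing the two cases on that sequence is NP-hard, with $\epsilon=n^{-\Omega(1)}$. One example is the shift register with $Q=I$ and $R=1$, for which $\nu=n$.

Two features of the statement are needed unless $\mathrm P=\mathrm{NP}$. The dimension must grow, because $\mathrm{cost}(K)$ is a polynomial of degree at most $2T$ in $n$ variables, and for fixed $n$ its threshold problem can be solved in polynomial time (Renegar, 1992). Also, $\epsilon$ cannot be replaced by zero in the first case. A gain has zero regret exactly when $u_t^*=-Kx_t^*$ along the optimal offline trajectory, and this is a linear system in $K$.

### 5.1 Encoding a formula in the disturbance

The target will be a single pulse. To match it, the controller must respond to a cue at time $1$. Large disturbances at later times confine the gain to a subspace in which the closed-loop denominator is essentially $d_\theta$. Responding to the cue then makes the loop unstable, unless $\theta$ encodes a satisfying assignment.

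Fix a formula and $\epsilon$. Put $\sigma=\epsilon/(8l)$ and $\delta=\sigma/(5l)$, take $N$ and $\phi_i$ from Lemma 3, and set
$$\eta=N^{-4},\qquad D=l+1,\qquad J=DN^2,\qquad\sigma_1=1,\qquad\sigma_2=\dots=\sigma_l=\sigma.$$

An *encoding* consists of vectors $g_i,f_i\in\mathbb R^n$ for $1\le i\le l$, two $\mathbb R^n$-valued sequences $b,m$ supported on finitely many positive times, and a number $C\ge1$, with the following properties.

- **(E1)** $g_i^\top f_j=1[i=j]$. For $i<l$, $\|G_{g_i}(\lambda)+\phi_i(\lambda^D)\|_\infty\le\eta$. For every input $z$ and all $t\le J+1$, $|g_l^\top\xi_t|\le\eta\|z\|$.
- **(E2)** $g_i^\top b_t=\sigma_i1[t=i]$ whenever $i<l$ or $t\le J+1$.
- **(E3)** $g_i^\top m_t=0$ for all $i,t$, and $m_t=0$ for $t\le J+1$. For every $k\in\mathbb R^n$,
$$\Big\|k-\sum_i(k^\top f_i)g_i\Big\|\le C\max_t|k^\top m_t|.$$
- **(E4)** On $t\ge0$, the target of $b$ is $\mathbf 1_1$ and the target of $m$ is zero.
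- **(E5)** $\|g_i\|\le C$, $\|b_t\|\le C$, and $\|\xi_t\|\le C\|z\|$ for every input $z$.

Given an encoding, set
$$v=b+\Lambda m,\qquad\Lambda=18C^4/\eta,$$
and let $T$ be any horizon beyond the supports of $b$ and $m$, with $T>J+1$. By Lemma 1 and (E4),
$$\mathrm{Reg}(K)=H\|z-\mathbf 1_1\|^2,\qquad\mathrm{Reg}(K_0)=H.\tag{5}$$

**Lemma 4.** *If the formula is satisfiable, there is a stabilizing gain whose response satisfies $\|z-\mathbf 1_1\|\le\epsilon/2$, even over an infinite horizon. It has $\|k\|\le lC$, and $|1-G_k|\ge1/(2N)$ on the closed disc.*

*Proof.* Take $\theta$ from Lemma 3(a), and let $k=\sum_i\theta_ig_i$ and $d=1-G_k$. By (E1), $\|d(\lambda)-d_\theta(\lambda^D)\|_\infty\le l\eta$. Hence $|d|\ge1/(2N)$ on the closed disc, and
$$\|1/d-1\|_2\le\delta+2N^2l\eta\le2\delta.$$
The determinant lemma gives $\det(I-\lambda(A-BK))=\chi(\lambda)d(\lambda)$, so the gain is stabilizing. By (1), (E2) and (E3),
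$$\sum_{t\ge0}z_t\lambda^t=\frac{\lambda+\sigma\sum_{i\ge2}\theta_i\lambda^i}{d(\lambda)}.$$
Thus $\|z-\mathbf 1_1\|\le2\delta+\sigma l(1+2\delta)\le\epsilon/2$. ∎

We prove the converse for approximate solutions of (1), as Section 6 will require.

**Lemma 5.** *Suppose the formula is unsatisfiable. Let $k\in\mathbb R^n$ and $z\in\mathbb R^T$ satisfy*
$$|z_t-k^\top(\xi_t+v_t)|\le\eta\qquad(0\le t<T),$$
*where $\xi$ is the response to $z$. Then $\|z-\mathbf 1_1\|^2\ge1-\epsilon$.*

*Proof.* Suppose otherwise. Then $\|z\|\le2$ and $z_1\ge\epsilon/2$. Put $\theta_i=k^\top f_i$ and $k'=k-\sum_i\theta_ig_i$.

*Step 1: the gain is close to the span of the $g_i$.* By the hypothesis and (E5), $\Lambda|k^\top m_t|\le3+3C\|k\|$ for all $t$. Therefore (E3) gives
$$\|k'\|\le\frac C\Lambda\left(3+3C^2\|\theta\|_1+3C\|k'\|\right),$$
and so $\|k'\|\le\frac{\eta}{3C}(1+\|\theta\|_1)$.

For $t\le J+1$ we have $\|\xi_t+v_t\|\le3C$. For these $t$, (E1) also gives $|g_i^\top\xi_t+\sum_j\phi_{ij}z_{t-Dj}|\le2\eta$ for every $i$. Writing $d_\theta=\sum_{j\ge0}d_j\lambda^j$ and using (E2), we obtain
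$$\Big|\sum_{j\ge0}d_jz_{t-Dj}-\sum_{i=1}^l\sigma_i\theta_i1[t=i]\Big|\le3\eta(1+\|\theta\|_1)\qquad(0\le t\le J+1).\tag{6}$$

*Step 2: the gain is bounded.* At a time $t=i\le l<D$, the first sum in (6) is just $z_i$. Summing over $i$ and using $3l\eta\le\sigma/2$,
$$\sigma\|\theta\|_1\le2l+\tfrac\sigma2(1+\|\theta\|_1).$$
Hence $\|\theta\|_1\le5l/\sigma=1/\delta$, and the right side of (6) is at most $N^{-3}$. Taking $t=1$ gives $\theta_1\ge\epsilon/2-N^{-3}\ge\delta$.

*Step 3: the response cannot stay bounded.* Let
$$Y(\lambda)=\sum_{s=0}^{N^2}z_{1+Ds}\lambda^s.$$
Apply (6) at the times $1+Ds$. It shows that the coefficients of $d_\theta Y-\theta_1$ of degree at most $N^2$ have modulus at most $N^{-3}$. By Cauchy–Schwarz, the remaining coefficients have modulus at most $2\|d_\theta\|_2\le2N^2$.

Evaluate at the point $\lambda$ of Lemma 3(b). There $\sum_s|\lambda|^s\le4N$ and $|Y(\lambda)|\le8N$, so
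$$\theta_1\le N^{-2}\cdot8N+4N\left(N^{-3}+2N^2e^{-N/4}\right)\le9/N<\delta.$$
This contradicts Step 2. ∎

### 5.2 Encodings for an arbitrary plant

A plant with large total damping stores its recent inputs almost exactly. The proof uses standard properties of finite Blaschke products.

**Lemma 6.** *For a rational controllable plant and $1\le j\le n$, one can compute in polynomial time a vector $c_j$ with $\|G_{c_j}(\lambda)-\lambda^j\|_\infty\le2^je^{-\nu/3}$.*

*Proof.* Let $\chi^*(\lambda)=\det(\lambda I-F)$ and
$$\Theta(\lambda)=\frac{\chi^*(\lambda)}{\chi(\lambda)}=\prod_{i=1}^n\frac{\lambda-a_i}{1-\bar a_i\lambda}=\sum_{i\ge0}\Theta_i\lambda^i.$$
Then $\|\Theta\|_\infty=1$ and $1/\Theta(\lambda)=\Theta(1/\lambda)$. On $|\lambda|=1/2$, the $i$th factor has modulus at most
$$\frac{|a_i|+1/2}{1+|a_i|/2}\le1-\frac{1-|a_i|}3.$$
Cauchy's estimate therefore gives $|\Theta_i|\le2^ie^{-\nu/3}$.

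By polynomial division, write $\lambda^{j-1}\chi=\pi_j\chi^*+p_j$ with $\deg p_j<n$. The quotient $\pi_j$ is the polynomial part of $\lambda^{j-1}\Theta(1/\lambda)$, namely $\sum_{i<j}\Theta_i\lambda^{j-1-i}$.

By controllability, $c\mapsto\chi(\lambda)\,c^\top(I-\lambda F)^{-1}B$ is a bijection from $\mathbb R^n$ onto the polynomials of degree less than $n$. Let $c_j$ be the preimage of $p_j$. Then $G_{c_j}-\lambda^j=-\lambda\pi_j\Theta$, whose norm is at most $\sum_{i<j}|\Theta_i|\le2^je^{-\nu/3}$. ∎

*Proof of Theorem 1.* Choose the constant $c$ so that the hypothesis implies $\nu\ge6J$. In particular, $n\ge6J$. We construct an encoding.

*The vectors.* For $j\le J$, Lemma 6 gives $\|G_{c_j}-\lambda^j\|_\infty\le e^{-J}$. The monomials are orthonormal and $\sqrt J\,e^{-J}<1$, so $c_1,\dots,c_J$ are linearly independent. Define
$$g_i=\frac\eta2\,c_i-\sum_{j=1}^{N^2}\phi_{ij}\,c_{Dj}.\tag{7}$$
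Since $l<D$, the $g_i$ are independent, and we may choose vectors $f_j$ with $g_i^\top f_j=1[i=j]$. For every $i\le l$,
$$\|G_{g_i}(\lambda)+\phi_i(\lambda^D)\|_\infty\le\eta/2+(1+N^3)e^{-J}\le\eta.$$
As $\phi_l=0$, this proves (E1). Let $U$ be the orthogonal complement of the span of the $g_i$. It has dimension $n-l\ge2$.

*The sequence $b$.* Begin with $b_i=\sigma_if_i$ for $1\le i\le l$, and zero elsewhere. By (2), its target vanishes after time $l$.

The vectors $\gamma_1,\dots,\gamma_n$ form a basis, by controllability and $Q\succ0$. Choose a nonzero $y\in U$ with $\gamma_0^\top y=0$, and let $i_0\in\{1,\dots,n\}$ be the least index with $\gamma_{i_0}^\top y\ne0$. Add multiples of $y$ to $b$ at the times $i_0,\dots,i_0+l$. This leaves the target unchanged after time $l$. It changes $(q_0,\dots,q_l)$ by an invertible triangular function of the multiples. We can therefore make the target equal to $\mathbf 1_1$ on $t\ge0$. Property (E2) holds because $y\in U$.

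*The sequence $m$.* For $y\in\mathbb R^n$, put $\Gamma_y(\lambda)=\sum_{i\ge0}(\gamma_i^\top y)\lambda^i$. By (2), $p_y=\chi\Gamma_y$ is a polynomial of degree at most $n$, and the linear map $y\mapsto p_y$ is injective.

Let $\mathsf S$ be the shift $(\mathsf Sa)_t=a_{t+1}$. For a finitely supported scalar sequence $a$, the target of $ya$ is $\Gamma_y(\mathsf S)a$. For independent $y,y'\in U$, consider the sequence
$$y\,p_{y'}(\mathsf S)\mathbf 1_\tau-y'\,p_y(\mathsf S)\mathbf 1_\tau.$$
It is supported on $[\tau-n,\tau]$. Its target is zero, since $\Gamma_yp_{y'}=\Gamma_{y'}p_y$. Its values span the plane of $y$ and $y'$, since $p_y$ and $p_{y'}$ are independent.

Let $m$ be a sum of such sequences, on disjoint intervals after time $J+1$, for pairs that cover a basis of $U$. Then (E4) holds. The values of $m$ together with the $f_i$ span $\mathbb R^n$. The vector $k'=k-\sum_i(k^\top f_i)g_i$ satisfies $k'^\top f_i=0$ and $k'^\top m_t=k^\top m_t$. Hence (E3) holds for a constant $C$ computable by linear algebra.

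Increase $C$ until (E5) holds. For the bound on $\xi_t$, it suffices that $C^2$ exceed the trace of the solution of $W=FWF^\top+BB^\top$.

Every step is rational linear algebra of polynomial size, and $T=O(n^2)$. Lemmas 4 and 5 and equation (5) give the two conclusions. Rescaling $w$ so that $\|w_t\|\le1$ leaves all ratios unchanged. ∎

### 5.3 The cost of the optimal offline linear policy

Theorem 1 concerns regret. We now determine how well the cost itself can be approximated on the *delay line*
$$Ae_j=e_{j+1}\ (j<n),\qquad Ae_n=0,\qquad B=e_1,\qquad Q=e_ne_n^\top,\qquad R=r.$$
For this plant $P=I$, $K_0=0$ and $H=1+r$.

**Theorem 2.** *Fix a rational $r>0$. On a delay line of any dimension, every disturbance sequence satisfies*
$$\mathrm{cost}(K_0)\le(1+1/r)\inf_K\mathrm{cost}(K).$$
*For every $\alpha<1+1/r$, approximating $\inf_K\mathrm{cost}(K)$ within a factor $\alpha$ is NP-hard, whether the infimum is over all gains or over stabilizing gains.*

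*Both statements also hold for the infinite-horizon expected average cost of stabilizing gains under the stationary noise $w_t=\sum_j\varsigma_{t-j}w_j^\circ$. Here the $\varsigma_t$ are independent uniform signs, and the finite sequence $w^\circ$ is the input.*

*Proof.* Each action appears in exactly one penalized state coordinate. The cost therefore has the form
$$c_0+\sum_t\left(ru_t^2+(u_t+y_t)^2\right),$$
where $c_0\ge0$ and $y$ depend only on $w$. Thus $\mathrm{cost}(K_0)=c_0+\|y\|^2$ and $\mathrm{OPT}=c_0+\frac r{1+r}\|y\|^2$, which gives the upper bound.

For hardness, take $n=J+2$. Equation (2) becomes $q_t=-e_n^\top v_{t+n}/(1+r)$. For $i<l$, define $g_i$ by (7) with $c_j=e_j$, and let $f_i=2e_i/\eta$. For the spare index, let $g_l=f_l=e_n$. Set
$$b_i=\sigma_if_i\quad(1\le i\le l),\qquad b_{n+1}=-(1+r)e_n,$$
$$m_{n+1+j}=e_j-\sum_{i=1}^l(g_i^\top e_j)f_i\quad(1\le j\le n),$$
with all other values zero, and let $T=2n+2$.

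Here $\xi_t=(z_{t-1},\dots,z_{t-n})$, which gives (E1), and (E2) is immediate. The number $k^\top m_{n+1+j}$ is the $j$th coordinate of $k-\sum_i(k^\top f_i)g_i$, which gives (E3) for $C\ge\sqrt n$. Property (E4) holds because $e_n^\top m_t=0$ and $l<n$. Finally, (E5) holds with $C$ polynomial in $n$. In particular, $\max_t\|v_t\|$ is polynomial in $n$.

We have $\mathrm{cost}(K_0)=\sigma^2+(1+r)^2$, so (5) gives $\mathrm{OPT}=\sigma^2+r(1+r)$. By Lemmas 4 and 5:

- if the formula is satisfiable, a stabilizing gain costs at most $\sigma^2+(1+r)(r+\epsilon)$;
- otherwise, every gain costs at least $(1+r)(r+1-\epsilon)$.

The ratio of these bounds tends to $1+1/r$ as $\epsilon\to0$.

For the stationary noise, cross terms between different signs have mean zero. The expected average cost of a stabilizing gain therefore equals its total cost on $w^\circ$ followed by infinitely many zeros. All the bounds above hold for every sufficiently large horizon, so they pass to this limit. ∎

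## 6 Policy regret bounds

We finish with online control of the delay line with $r=1$. Let $\mathcal K_\kappa$ be the set of gains with
$$\|K\|\le\kappa,\qquad\sum_{t\ge0}\|(A-BK)^t\|^2\le\kappa,$$
where $\kappa\ge n$. The Lyapunov equation shows that these gains are strongly stable, with parameters polynomial in $\kappa$. The algorithm of Agarwal et al. (2019) therefore achieves regret $\mathrm{poly}(n,\kappa)\,\tilde O(\sqrt T)$ against $\mathcal K_\kappa$ in polynomial time.

Consider instead a causal, possibly randomized controller that plays $u_t=-K_tx_t$. Its gains need not be bounded or stabilizing. Define its *movement* to be
$$\sum_t\min\{1,\|K_{t+1}-K_t\|_1\}.$$
Movement is small for a controller that switches rarely, and for one that takes small gradient steps. We call the controller *efficient* if its total running time is polynomial in $n$, $\kappa$, $T$ and the bit length of the disturbances.

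**Theorem 3.** *Suppose that for some $\beta>0$, an efficient controller has both expected policy regret against $\mathcal K_\kappa$ and expected movement at most $\mathrm{poly}(n,\kappa)\,T^{1-\beta}$, on every fixed disturbance sequence with $\|w_t\|\le1$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given a formula, take the sequence $v$ from Section 5.3 with $\epsilon=1/10$. Concatenate $M$ copies of the corresponding disturbance, each multiplied by an independent uniform sign. Call each copy an *episode*. Normalizing the disturbances changes costs by a factor polynomial in $n$, so we work in the original scale.

Let $q^0$ equal the episode's sign at time $1$ of each episode, and zero elsewhere. The true target $q$ differs from $q^0$ only through the pulses $\sigma e_n$, so $\|q-q^0\|\le\sigma\sqrt M/2$.

Let $X\ge3+\max_t\|v_t\|$ be an integer bounded by a polynomial in $n$. Call an episode *good* if:

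1. $\sum(z_t-q_t^0)^2\le1/2$ over the episode;
2. the state at its start has norm at most $1$;
3. the movement within it is at most $\eta/X$.

Throughout a good episode, $\|x_t\|\le X$.

*Unsatisfiable formulas.* Condition on the controller's random bits and on the earlier episodes. This fixes the state and the gain $-k^\top$ at the start of the current episode.

Suppose both signs made the episode good, with inputs $z^+$ and $z^-$. The half-difference of the two trajectories starts at zero and has input $\bar z=(z^+-z^-)/2$. Its state is $\bar\xi+v$, where $\bar\xi$ is the response to $\bar z$. Goodness implies
$$|\bar z_t-k^\top(\bar\xi_t+v_t)|\le\eta,\qquad\|\bar z-\mathbf 1_1\|^2\le1/2.$$
This contradicts Lemma 5. Each episode is therefore good with probability at most $1/2$.

*Satisfiable formulas.* The gain of Lemma 4 belongs to $\mathcal K_\kappa$ for some $\kappa$ polynomial in $n$. Indeed, its free response from a unit initial state satisfies $\|z\|\le2N\sqrt n\,\|k\|$ and $\sum_t\|x_t\|^2\le2n(1+\|z\|^2)$, and we can sum this bound over a basis of initial states.

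By independence of the signs, this gain has $\mathbb E\|z-q^0\|^2\le M\epsilon^2/4$ on the concatenated sequence. Take $M$ to be a sufficiently large polynomial in $n$. Lemma 1, the assumed regret bound and the triangle inequality then show that the online controller has
$$\mathbb E\|z-q^0\|^2\le M\epsilon^2=M/100.$$

Condition 1 thus fails on an expected fraction at most $1/50$ of the episodes. The state at the start of an episode consists of the last $n$ inputs, so condition 2 holds whenever the previous episode satisfied condition 1. For large enough polynomial $M$, the movement bound makes condition 3 fail on an expected fraction at most $1/50$. A uniformly chosen episode is therefore good with probability at least $9/10$.

Simulating the controller and inspecting a random episode now distinguishes the two cases in randomized polynomial time. ∎
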